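\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Seat Allocation under the Jefferson--D'Hondt Method:\\ A Proof by Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of the seat allocation theorem of Boratyn, S{\l}omczy\'nski, and Stolicki, with its hypotheses and conclusion unchanged. The theorem gives the aggregate Jefferson--D'Hondt seat share of each relevant party, provided that these parties win all seats, that the rounding residuals of each average to $1/2$ over districts, and that their vote shares are uncorrelated with multipliers and district sizes. The proof needs no lemmas. One cancellation shows that seats, increased by half a seat per district, are proportional to votes, and the formula follows by normalization. We also discuss how the hypotheses can be relaxed, and correct an auxiliary estimate of the mean residual.
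\end{abstract}

\noindent\textbf{Keywords:} apportionment, Jefferson--D'Hondt method, seat bias, rounding residuals

\section{Introduction}\label{secIntro}

The \textbf{Jefferson--D'Hondt method} sets a price for a seat, measured in votes, and gives each party as many whole seats as it can afford. The price is adjusted until exactly the available seats are taken. The method goes back to Jefferson (1792) and D'Hondt (1882); see \cite{BY,Puk} for its history. Many countries apply it separately in each electoral district, so that the composition of parliament depends on many separate roundings.

Flis, S{\l}omczy\'nski, and Stolicki \cite{FSS} described their combined effect by the \textbf{seat allocation formula}
\begin{equation}\label{eq:formula}
q_i=\hat p_i+\hat p_i\frac{\hat n}{2m}-\frac{1}{2m},\qquad i=1,\dots,\hat n.
\end{equation}
Here $q_i$ is the seat share of party $i$, $\hat p_i$ is its share of the votes cast for the $\hat n$ ``relevant'' parties, and $m$ is the mean district magnitude. The main theorem of Boratyn, S{\l}omczy\'nski, and Stolicki \cite{BSS} gives three assumptions under which \eqref{eq:formula} is exact.

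In this article we prove that theorem by comparing the parties with one another. Suppose that party $i$ obtains $v_i$ votes and $s_i$ seats in $c$ districts. Under the three assumptions, the ratio $(s_i+c/2)/v_i$ is the same for every relevant party, and \eqref{eq:formula} follows because the seats must add up. The proof in \cite{BSS} is already elementary, so the saving is modest in absolute terms: two lemmas and the computation that follows them become one chain of equalities and a normalization.

Sec.~\ref{secJDH} contains the definitions, and Sec.~\ref{secLit} reviews earlier work. The theorem is stated and proved in Sec.~\ref{secProof}. Sec.~\ref{secAssump}, which is not needed for the proof, examines the assumptions.

\begin{notation}
We follow \cite{BSS}. There are $n$ parties, indexed by $i$, and $c$ districts, indexed by $k$. Let:
\begin{itemize}
\item $m_k\in\mathbb N_+$ be the \emph{magnitude} of district $k$, with $s:=\sum_k m_k$ and $m:=s/c$;
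\item $v_i^k\ge0$ and $s_i^k$ be the \emph{votes} and \emph{seats} of party $i$ in district $k$;
\item $v_i:=\sum_k v_i^k$, $s_i:=\sum_k s_i^k$, and $q_i:=s_i/s$, where $v_1\ge\dots\ge v_n$ and $v_1>0$;
\item parties $1,\dots,\hat n$ be called \emph{relevant}, where
\[
\hat n:=\max\Big\{l\le n:\ \frac{v_l}{v_1+\dots+v_l}>\frac{1}{2m+l}\Big\},
\]
so that $v_i>0$ for every relevant party;
\item $\hat w_k:=\sum_{i\le\hat n}v_i^k$ be the \emph{size} of district $k$, taken to be positive so that the shares below are defined;
\item $\hat p_i^k:=v_i^k/\hat w_k$ and $\hat p_i:=v_i/\sum_{j\le\hat n}v_j$ be the \emph{renormalized vote shares};
\item $\avg{x_k}:=\frac1c\sum_k x_k$ and $\Cov(x_k,y_k):=\avg{x_ky_k}-\avg{x_k}\avg{y_k}$ be the \emph{mean} and \emph{covariance} over districts;
\item $\{x\}:=x-\lfloor x\rfloor$ be the \emph{fractional part} of $x$.
\end{itemize}
\end{notation}

\section{The Jefferson--D'Hondt Method}\label{secJDH}

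\begin{definition}[Divisors and seats]
A \emph{divisor} for district $k$ is a number $\delta_k>0$ such that $\sum_{i=1}^n\lfloor v_i^k/\delta_k\rfloor=m_k$. Party $i$ then receives $s_i^k:=\lfloor v_i^k/\delta_k\rfloor$ seats.
\end{definition}

As in \cite{BSS}, ties are excluded, i.e., every district is assumed to have a divisor. Each summand is non-increasing in $\delta_k$, so all divisors of a district give the same seats.

\begin{definition}[Multipliers and residuals]
A (renormalized) \emph{multiplier} for district $k$ is a number $\hat\mu_k=\hat w_k/\delta_k$, where $\delta_k$ is a divisor.\footnote{These numbers form the interval denoted by $[\hat\mu^k_{\inf},\hat\mu^k_{\sup})$ in \cite{BSS}. Its endpoints play no role here.} The corresponding \emph{rounding residual} of a relevant party $i$ is $\hat r_i^k:=\{\hat p_i^k\hat\mu_k\}$.
\end{definition}

Since $\hat p_i^k\hat\mu_k=v_i^k/\delta_k$, the definitions say that
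\begin{equation}\label{eq:defs}
s_i^k+\hat r_i^k=\hat p_i^k\hat\mu_k
\qquad\text{and}\qquad
v_i^k=\hat p_i^k\hat w_k .
\end{equation}

\section{Prior Research on the Formula}\label{secLit}

The quantitative study of the advantage that the method gives to large parties began with Sainte-Lagu\"e and P\'olya, and was continued by Schuster et al.\ \cite{SPDD}. For a single district, Bochsler \cite{Boc} obtained the analogue of \eqref{eq:formula} in expectation by postulating residuals of mean $1/2$. Janson \cite{Jan} and Pukelsheim \cite{Puk} proved asymptotic versions for large district magnitudes, in different probabilistic models. Mollison \cite[Sec.~5.1]{Mol} gives an approximate derivation.

The intuition behind our proof comes from this literature. Each party loses about half a seat to rounding, and the lost seats are handed back in proportion to votes. Janson states this as a heuristic \cite[Remark~3.9]{Jan}, and his proof eliminates the multiplier by summing over parties \cite[(4.5)--(4.7)]{Jan}. For several districts, the same picture is the ``pot and ladle'' of Flis et al.\ \cite{FSS}.

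The closest work is \cite[Sec.~4]{BSS}, which contains the only earlier proof of Theorem~\ref{thm:main} in this form that is known to us. (The theorem is quoted in \cite{BFSS}, and its formula is applied in \cite{BS}.) That proof has four stages. A first lemma expresses each district's multiplier through its seats and residuals. A second counts the residuals in two ways to evaluate the mean multiplier. Next, the mean district vote share of a party is identified with its aggregate share. Finally, both means are substituted into the sum over districts of the first identity in \eqref{eq:defs}.

We start from the same identities, but divide the mean of one by the mean of the other. The mean vote share cancels, and the mean multiplier remains only as a factor common to all parties. Neither has to be evaluated, and each hypothesis is used once.

\section{The Seat Allocation Theorem}\label{secProof}

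\begin{theorem}[Boratyn, S{\l}omczy\'nski, and Stolicki]\label{thm:main}
Suppose that:
\begin{enumerate}
\item[\textup{(\textbf{A1})}] multipliers $\hat\mu_1,\dots,\hat\mu_c$ can be chosen so that every relevant party $i$ satisfies
\begin{enumerate}
\item[\textup{(\textbf{A1a})}] $\avg{\hat r_i^k}=1/2$,
\item[\textup{(\textbf{A1b})}] $\Cov(\hat p_i^k,\hat\mu_k)=0$;
\end{enumerate}
\item[\textup{(\textbf{A2})}] $\sum_{i\le\hat n}s_i^k=m_k$ in each district $k$;
\item[\textup{(\textbf{A3})}] $\Cov(\hat p_i^k,\hat w_k)=0$ for each relevant party $i$.
\end{enumerate}
Then \eqref{eq:formula} holds for all $i=1,\dots,\hat n$.
\end{theorem}

Subtracting $\hat p_i$ from both sides gives an equivalent statement.

\begin{corollary}
Under \textup{\textbf{A1}--\textbf{A3}}, a relevant party $i$ has seat bias $q_i-\hat p_i=(\hat n\hat p_i-1)/(2m)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
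For a relevant party $i$ we have $v_i>0$, hence $\avg{\hat p_i^k}>0$, and
\begin{equation}\label{eq:key}
\frac{s_i+c/2}{v_i}
\;\overset{\textbf{A1a}}{=}\;
\frac{\avg{s_i^k+\hat r_i^k}}{\avg{v_i^k}}
\;\overset{\eqref{eq:defs}}{=}\;
\frac{\avg{\hat p_i^k\hat\mu_k}}{\avg{\hat p_i^k\hat w_k}}
\;\overset{\textbf{A1b},\,\textbf{A3}}{=}\;
\frac{\avg{\hat\mu_k}}{\avg{\hat w_k}} .
\end{equation}
The right side does not depend on $i$. Thus the numbers $s_i+c/2$, $i\le\hat n$, are proportional to the votes. By \textbf{A2} they add up to $s+c\hat n/2$, so $s_i+c/2=\hat p_i\,(s+c\hat n/2)$. Dividing by $s=cm$ gives \eqref{eq:formula}.
\end{proof}

\section{Discussion of the Assumptions}\label{secAssump}

\subsection{Assumptions A1b, A2, and A3}

Equation \eqref{eq:key} uses only the hypotheses on party $i$. The formula therefore holds within any group of parties that satisfy them, even if the other parties do not and \textbf{A2} fails.

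\begin{proposition}
Fix a multiplier in each district. Let $I$ be a non-empty set of relevant parties, each of which satisfies the equalities in \textup{\textbf{A1a}}, \textup{\textbf{A1b}}, and \textup{\textbf{A3}}. Then, for $i\in I$,
\begin{equation}
s_i=\frac{v_i}{\sum_{j\in I}v_j}\bigg(\sum_{j\in I}s_j+\frac{c|I|}{2}\bigg)-\frac c2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:key}, the numbers $s_i+c/2$, $i\in I$, are proportional to the votes. Their sum is the expression in parentheses.
\end{proof}

When the covariances do not vanish, their effect can be written down exactly. Sources of error in the formula were analyzed earlier in the 2018 version of \cite{BSS}, and a related model of national seat deviations is proposed in \cite{WL}.

\begin{proposition}
Fix multipliers for which all relevant parties satisfy \textup{\textbf{A1a}}, and assume \textup{\textbf{A2}}. For a relevant party $i$ put
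\[
\varepsilon_i:=\frac{\Cov(\hat p_i^k,\hat\mu_k)}{\avg{\hat\mu_k}}-\frac{\Cov(\hat p_i^k,\hat w_k)}{\avg{\hat w_k}} .
\]
Then
\begin{equation}\label{eq:error}
q_i=(\hat p_i+\varepsilon_i)\Big(1+\frac{\hat n}{2m}\Big)-\frac1{2m}.
\end{equation}
In particular, party $i$ satisfies \eqref{eq:formula} if and only if $\varepsilon_i=0$.
\end{proposition}

\begin{proof}
Averaging \eqref{eq:defs} gives $mq_i+1/2=\avg{\hat p_i^k\hat\mu_k}$ and $\hat p_i=\avg{\hat p_i^k\hat w_k}/\avg{\hat w_k}$. Summing the first equality over relevant parties gives $m+\hat n/2=\avg{\hat\mu_k}$. Hence
\[
\frac{mq_i+1/2}{m+\hat n/2}-\hat p_i
=\frac{\avg{\hat p_i^k\hat\mu_k}}{\avg{\hat\mu_k}}-\frac{\avg{\hat p_i^k\hat w_k}}{\avg{\hat w_k}}
=\varepsilon_i ,
\]
which rearranges to \eqref{eq:error}.
\end{proof}

\begin{example}
The condition $\varepsilon_i=0$ is strictly weaker than \textbf{A1b} and \textbf{A3} together. Take two districts with magnitudes $3$ and $1$ and with votes $(24,16)$ and $(16,4)$. Both parties are relevant, and $10$ is a divisor in both districts. The seats are $(2,1)$ and $(1,0)$, and the residuals are $(0.4,0.6)$ and $(0.6,0.4)$, so \textbf{A1a} and \textbf{A2} hold. Assumption \textbf{A3} fails, because $\Cov(\hat p_1^k,\hat w_k)=-1$. However, $\hat\mu_k=\hat w_k/10$ gives $\varepsilon_1=\varepsilon_2=0$, and indeed $q_1=\frac34=\frac23\cdot\frac32-\frac14$.
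\end{example}

\subsection{Assumption A1a}

To make \textbf{A1a} plausible, \cite[Sec.~5]{BSS} states an auxiliary theorem. Let $P$ be a random variable in $[0,1]$ whose density $f$ is continuously differentiable and vanishes at $0$ and $1$. Let $U\ge u>0$ have a distribution consisting of a density and finitely many atoms. The claim is that
\begin{equation}\label{eq:claimed}
\Big|\mathbb E\{PU\}-\frac12\Big|\le\frac{V(f)}{12u},
\qquad\text{where } V(f):=\int_0^1|f'(x)|\,dx .
\end{equation}
This requires some restriction on the dependence between $P$ and $U$.

\begin{example}
Let $f(x)=30x^2(1-x)^2$, $U=\min(1/P,10)$, and $u=1$. Then $U$ has a density on $(1,10)$ and an atom at $10$. Since $V(f)=2f(1/2)=15/4$, the right side of \eqref{eq:claimed} is $5/16$. But $PU=1$ unless $P<1/10$, an event of probability at most $\int_0^{1/10}30x^2\,dx=1/100$. The left side is thus at least $49/100$, and \eqref{eq:claimed} fails.
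\end{example}

The argument in \cite{BSS} presupposes smooth conditional densities of $P$ given $U$, and ends by equating their mean total variation with $V(f)$. Neither step follows from the hypotheses. When such densities exist and vanish at the endpoints, the conditional bound reached there before the last step is valid. One integration by parts proves it, with a smaller constant.

\begin{proposition}\label{prop:resid}
Let $P\in[0,1]$ and $U\ge u>0$ be random variables. Suppose that, for almost every value $y$ of $U$, the conditional distribution of $P$ given $U=y$ has a density $f_y\in C^1[0,1]$ with $f_y(0)=f_y(1)=0$. Then
\begin{equation}
\Big|\mathbb E\{PU\}-\frac12\Big|\le\frac1{16}\,\mathbb E\,\frac{V(f_U)}{U}.
\end{equation}
In particular, for independent $P$ and $U$, \eqref{eq:claimed} holds with $16$ in place of $12$.
\end{proposition}

\begin{proof}
The function $g(t):=\frac12\{t\}(1-\{t\})-\frac1{16}$ is Lipschitz, with $|g|\le\frac1{16}$ and $g'(t)=\frac12-\{t\}$ for $t\notin\mathbb Z$. The boundary terms vanish, so
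\[
\bigg|\int_0^1\Big(\{xy\}-\frac12\Big)f_y(x)\,dx\bigg|
=\frac1y\bigg|\int_0^1g(xy)f_y'(x)\,dx\bigg|
\le\frac{V(f_y)}{16y}.
\]
Now integrate with respect to the distribution of $U$.
\end{proof}

\begin{remark}
This integration by parts is the classical step behind the Euler--Maclaurin formula used in \cite{BSS}. Total variation bounds for fractional parts are also given by Pinkham \cite{Pin} and by D\"umbgen and Leuenberger \cite[Corollary~2]{DL}. For constant $U$, the latter bound already implies \eqref{eq:claimed}.
\end{remark}

\begin{remark}
In an election the multiplier depends on the vote shares, so Proposition~\ref{prop:resid} does not by itself justify \textbf{A1a}. This does not affect Theorem~\ref{thm:main}, in which \textbf{A1a} is a hypothesis.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BY} M.~L. Balinski and H.~P. Young, \emph{Fair Representation}, 2nd ed., Brookings Institution Press, 2001.

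\bibitem{Boc} D.~Bochsler, Who gains from apparentments under D'Hondt?, \emph{Electoral Studies} 29 (2010), 617--627.

\bibitem{BFSS} D.~Boratyn, J.~Flis, W.~S{\l}omczy\'nski, and D.~Stolicki, A formal model of the relationship between the number of parties and the district magnitude, arXiv:1909.12036, 2019.

\bibitem{BSS} D.~Boratyn, W.~S{\l}omczy\'nski, and D.~Stolicki, Seat allocation and seat bias under the Jefferson--D'Hondt method, arXiv:1805.08291. We refer to the revised text dated 2024. The 2018 version, by J.~Flis, W.~S{\l}omczy\'nski, and D.~Stolicki, has a different list of assumptions.

\bibitem{BS} D.~Boratyn and D.~Stolicki, Effect of electoral seat bias on political polarization: a computational perspective, arXiv:2602.08160, 2026.

\bibitem{DL} L.~D\"umbgen and C.~Leuenberger, Explicit bounds for the approximation error in Benford's law, \emph{Electronic Communications in Probability} 13 (2008), 99--112. Numbering as in arXiv:0705.4488.

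\bibitem{FSS} J.~Flis, W.~S{\l}omczy\'nski, and D.~Stolicki, Pot and ladle: a formula for estimating the distribution of seats under the Jefferson--D'Hondt method, \emph{Public Choice} 182 (2020), 201--227.

\bibitem{Jan} S.~Janson, Asymptotic bias of some election methods, \emph{Annals of Operations Research} 215 (2014), 89--136. Numbering as in arXiv:1110.6369.

\bibitem{Mol} D.~Mollison, Fair votes in practice, arXiv:2303.15310, 2023.

\bibitem{Pin} R.~S. Pinkham, On the distribution of first significant digits, \emph{Annals of Mathematical Statistics} 32 (1961), 1223--1230.

\bibitem{Puk} F.~Pukelsheim, \emph{Proportional Representation: Apportionment Methods and Their Applications}, Springer, 2014.

\bibitem{SPDD} K.~Schuster, F.~Pukelsheim, M.~Drton, and N.~R. Draper, Seat biases of apportionment methods for proportional representation, \emph{Electoral Studies} 22 (2003), 651--676.

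\bibitem{WL} \emph{Winners and losers under proportional representation}, abstract, Central European University research portal, \url{https://research.ceu.edu/en/publications/winners-and-losers-under-proportional-representation/}.

\end{thebibliography}

\end{document}
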